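\documentclass[prx,aps,10pt,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\id}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\Nexp}{N_{\mathrm{exp}}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A Short Proof of the Copy-Complexity Hierarchy
in Local Certification of Typical Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cao and Bai proved that tolerant certification of a Haar-typical $n$-qudit
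state by product measurements costs $\Theta(n^r\log(1/\delta))$ copies, where
the integer $r$ is a step function of the normalized fidelity gap. We give a
short proof of this theorem for all local dimensions and all thresholds,
including the step points. The mean of the test statistic is controlled by
the reduced states of the target. Its second moment is controlled by
Cauchy--Schwarz and the fact that purity never exceeds one. The hard states
come from a single separating hyperplane. These arguments remove the matrix
chaos inequality, the fourth-moment graph expansion, and the alternation
theory from the original proof.
\end{abstract}
\maketitle

\noindent\textbf{Introduction.}---State certification asks whether a device
prepares a known pure state with adequate fidelity. The test is called
tolerant if it must also pass preparations that are good but imperfect.
Reading out the qudits separately is much easier than projecting onto an
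entangled target, and one would like to know how many copies this
convenience costs.

Huang, Preskill, and Soleimanifar showed that polynomially many copies and
single-qubit measurements certify almost every target~\cite{HPS}. Gupta, He,
and O'Donnell reached every target by adapting the measurements within a
copy~\cite{GHO}. In both results the tolerated infidelity vanishes as the
system grows. Constant tolerance for typical targets was conjectured by
Coladangelo et al.~\cite{CLSW} and established by Coladangelo, Li, and
Slote~\cite{CLS} and by Du et al.~\cite{Du}. Cao and Bai then found the
optimal cost for every pair of thresholds~\cite{CB}.

Here we give a simpler proof of their main theorem, whose only earlier proof,
to our knowledge, is that of Ref.~\cite{CB}. We keep their scores and their
family of hard states, and we replace the most laborious parts of the
analysis. No result of Ref.~\cite{CB} is assumed.

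\medskip
\noindent\textbf{Certification with product measurements.}---Fix $d\ge2$ and
$0<b<a\le1$. Let $P=|\psi\rangle\langle\psi|$ be a known state of $n$ qudits
of dimension $d$, and put $F(\rho)=\Tr(P\rho)$. A protocol receives
independent copies of $\rho$ and measures each with a product
$M=\bigotimes_iM_i$ of arbitrary single-qudit POVMs. The choice of $M$, the
decision to stop, and the final answer may depend measurably on a random seed
and on the outcomes from earlier copies.

A protocol is valid if it accepts every $\rho$ with $F(\rho)\ge a$ and rejects
every $\rho$ with $F(\rho)\le b$, stopping almost surely and erring with
probability at most $\delta$ on each such input. Let $N$ be the number of
copies it measures. The infimum over valid protocols of the largest possible
value of $N$ is denoted by $\Nmax$. The infimum of the worst-case expectation
of $N$ over these inputs is denoted by $\Nexp$. Clearly $\Nexp\le\Nmax$.

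\medskip
\noindent\textbf{The tolerance hierarchy.}---For a real polynomial $p$, let
$\ell(p)$ and $u(p)$ be the infimum and supremum of $(d+1)^{-w}p(w)$ over the
integers $w\ge1$. The normalized gap, the step points, and the exponent are
\begin{equation}
g=\frac{a-b}{1-b},\qquad
\gamma_j(d)=\inf_{\deg p\le j,\ p(0)=1}\frac{u(p)-\ell(p)}{1-\ell(p)},\qquad
r_d(g)=\min\{j\ge0:g>\gamma_j(d)\}.
\label{eq:gamma}
\end{equation}

\begin{theorem}[Cao and Bai~\cite{CB}]
\label{thm:main}
Fix $d\ge2$ and $0<b<a\le1$, and let $r=r_d(g)$. There are sets
$\mathcal G_n$ of pure $n$-qudit states, with Haar measure tending to one,
such that for each fixed $0<\delta_\star<1/2$,
\begin{equation}
\Nexp,\ \Nmax=\Theta\bigl(n^r\log(1/\delta)\bigr)\qquad(n\to\infty),
\end{equation}
uniformly in $\psi\in\mathcal G_n$ and $0<\delta\le\delta_\star$.
\end{theorem}

The complete proof is in the Supplemental Material. It departs from
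Ref.~\cite{CB} in four places.

\emph{The mean score.} The original proof bounds a sum over high-weight Weyl
operators by developing a matrix Gaussian chaos inequality and estimating
partial transposes. We write the mean as an average of reduced states of the
target and apply the triangle inequality. Each reduced state is a Wishart
matrix, and the errors are small because $2\sqrt d<d+1$
(Lemma~\ref{lem:mean}).

\emph{The second moment.} The original proof expands the fourth trace moment
of a quartic Gaussian matrix into degree-six graphs, with an additional
argument for qubits. We need only a variance. The input $\rho$ is removed by
Cauchy--Schwarz, with weights obtained by averaging the bound
$\Tr\rho_K^2\le1$ over subsystems $K$. One single-site computation then covers
every $d$ (Lemma~\ref{lem:second}).

\emph{Duality.} The original proof determines the alternating structure of
the extremal problem in Eq.~\eqref{eq:gamma} and deduces that one hard state
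has a maximally mixed component. We take any weights supplied by convex
separation (Lemma~\ref{lem:dual}). A pointwise inequality makes the maximally
mixed component unnecessary (Proposition~\ref{prop:hard}).

\emph{Uniformity over measurements.} Multilinearity and a net of constant size
at each site replace the frame-operator estimates and the exponentially fine
net of POVMs (Lemma~\ref{lem:uniform}).

Besides the two constructions, we take from Ref.~\cite{CB} the low-weight Gram
estimate, the Wick ordering of the squared score, the use of
hypercontractivity, and the routine statistical reductions. Our replacements
also use familiar tools. These are the expansion of local 2-designs in partial
traces~\cite{LW}, the near-maximal mixedness of random reduced
states~\cite{Page}, the relation between purities and weight
enumerators~\cite{Rains}, and the factor-by-factor net argument for random
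tensors~\cite{NDT}. Near-orthogonality of low-weight errors on random states
is studied in Refs.~\cite{MTW,Sommers}.

\medskip
\noindent\textbf{Discussion.}---Both bounds rest on one identity. If $f_j$ is
the score attached to Hamming distance $j$ and $R_j=\binom nj(d-1)^j$, then
$f_j^2=R_j+2f_j$ up to a Wick-ordered remainder. The upper bound averages this
remainder for one measurement and all states. The lower bound averages it for
one state and all measurements. Both averages are exponentially small, and the
factor $n^r$ is the order of $R_r$.

As in Ref.~\cite{CB}, the test is nonadaptive and projective, and Pauli
measurements suffice for qubits. The exceptional targets have measure
$e^{-\Omega(n)}$, which here needs no separate argument. We do not revisit the
further results of Ref.~\cite{CB} on the sequence $\gamma_j(d)$ or on
thresholds that vary with $n$.

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
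\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\theHtheorem}{S.\arabic{theorem}}

\section{Readout, scores, and Gaussian targets}
\label{sec:setup}

Put $D=d^n$. Throughout, $n$ is large, and the constants $c,C>0$ may depend on
$d,a,b$ and on a fixed index $j$. The operator and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. The letter $W$ ranges over the Weyl
(generalized Pauli) operators, $\supp W$ is the set of sites where $W$ is not
the identity, and $|W|=|\supp W|$. These $D^2$ unitaries satisfy
$\Tr(W^\dagger W')=D\,\mathbf 1_{W=W'}$. On a single site,
\begin{equation}
\sum_W WAW^\dagger=\sum_W W^\dagger AW=d\Tr(A)\,\id .
\label{eq:twirl}
\end{equation}

\subsection{Gaussian targets}

Let $z\in\mathbb C^D$ have independent standard complex Gaussian entries, so
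that $\psi=z/\|z\|$ is Haar distributed. Set
\[
t=\|z\|^2/D,\qquad Z_W=Wzz^\dagger W^\dagger/D=t\,WPW^\dagger .
\]
We use three textbook facts.
\begin{itemize}
\item[(G1)] A $k\times l$ matrix $G$ of independent standard Gaussians has
$\E\|GG^\dagger-l\id\|\le C(k+\sqrt{kl})$, with $C$
universal~\cite[Theorem~4.7.1]{Vershynin}. The reference treats real entries.
The complex case follows by writing $G=UG'$, with $G'$ real of size
$2k\times l$ and $U=(\id,i\id)/\sqrt2$.
\item[(G2)] Wick products of centered jointly Gaussian variables satisfy
$\E[\wick{\zeta_1\cdots\zeta_4}\;\wick{\zeta'_1\cdots\zeta'_4}]
=\sum_{\sigma\in S_4}\prod_i\E[\zeta_i\zeta'_{\sigma(i)}]$~\cite[Chapter~3]{Janson}.
\item[(G3)] A real polynomial $Y$ of degree at most four in Gaussian variables
has $(\E|Y|^k)^{1/k}\le k^2(\E Y^2)^{1/2}$ for
$k\ge2$~\cite[Chapter~5]{Janson}.
\end{itemize}

Call a nonnegative function of $z$ \emph{negligible} if its expectation is
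$O(e^{-cn})$. An example is $|t-1|$, since $t$ has mean one and variance
$1/D$. Given a fixed finite list of negligible functions that includes
$|t-1|$, call $z$ \emph{good} if all of them are at most $e^{-cn}$. For small
enough $c$, Markov's inequality shows that $z$ is good with probability
$1-e^{-\Omega(n)}$. Our functions are suprema of continuous functions, so the
good vectors form a compact set that omits $0$. Their directions therefore form
a compact set of Haar measure $1-e^{-\Omega(n)}$. For each target in this set
we fix one good $z$ and work with it directly.

\subsection{Scores and their squares}

A rank-one product POVM has local effects $d\,P_{s_i}\nu_i(\dd s_i)$. Here
$P_{s_i}$ is a rank-one projector and $\nu_i$ is a probability measure with
$\int P_{s_i}\dd\nu_i=\id/d$. With $P_s=\bigotimes_iP_{s_i}$ and
$\nu=\bigotimes_i\nu_i$, the outcome law on input $\rho$ is
$q_M^\rho(\dd s)=D\Tr(\rho P_s)\,\nu(\dd s)$.

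For $J\subseteq[n]$, form $Q_s(J)$ from $P_s$ by replacing $P_{s_i}$ with
$\id-P_{s_i}$ at the sites of $J$. These projectors are mutually orthogonal.
Following Ref.~\cite{CB}, define
\begin{equation}
H_j(s)=\sum_{|J|=j}Q_s(J),\qquad R_j=\binom nj(d-1)^j,\qquad
f_j(s)=z^\dagger H_j(s)z-R_j .
\label{eq:score}
\end{equation}
Then $H_j(s)$ is a projector of rank $R_j$, and $\int H_j\,\dd\nu=R_j\id/D$.

For an operator $X$ on $\mathbb C^D\otimes\mathbb C^D$, put
$\omega(X)=\sum\langle x,x'|X|y,y'\rangle\,\wick{\bar z_x\bar z_{x'}z_yz_{y'}}$,
where the Wick product is
\[
\wick{\bar z_x\bar z_{x'}z_yz_{y'}}
=\bar z_x\bar z_{x'}z_yz_{y'}
-\delta_{xy}\bar z_{x'}z_{y'}-\delta_{x'y'}\bar z_xz_y
-\delta_{xy'}\bar z_{x'}z_y-\delta_{x'y}\bar z_xz_{y'}
+\delta_{xy}\delta_{x'y'}+\delta_{xy'}\delta_{x'y}.
\]
The functional $\omega$ is linear, and it is real on Hermitian operators. Only
four permutations contribute when (G2) is applied to $\E|\omega(X)|^2$. With
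$\mathbb F$ the swap of the two factors, they give
\begin{equation}
\E|\omega(X)|^2=\Tr[X^\dagger(\id+\mathbb F)X(\id+\mathbb F)]
\le4\|X\|_{\mathrm F}^2 .
\label{eq:noise}
\end{equation}
By definition,
$\omega(H\otimes H)=(z^\dagger Hz-\Tr H)^2-2z^\dagger H^2z+\Tr H^2$. For the
projector $H=H_j(s)$ this becomes
\begin{equation}
f_j(s)^2-2f_j(s)-R_j
=\sum_{|J|=|J'|=j}\omega\bigl(Q_s(J)\otimes Q_s(J')\bigr).
\label{eq:square}
\end{equation}
The sum has at most $n^{2j}$ terms, so exponentially small bounds can be proved
term by term. Grouping the two copies of each site, we write a term as
\begin{equation}
Q_s(J)\otimes Q_s(J')=X(s)=\bigotimes_{i=1}^nX_i(s_i).
\label{eq:term}
\end{equation}
Each $X_i(s_i)$ is a projector on $\mathbb C^d\otimes\mathbb C^d$, so
$\|X_i(s_i)\|_{\mathrm F}\le d$. At least $n-2j$ sites lie outside $J\cup J'$.
We call these sites \emph{regular}. They have
$X_i(s_i)=P_{s_i}\otimes P_{s_i}$.

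\section{Polynomial envelopes and convex separation}

Let $\mathcal X=\{1,2,\ldots\}\cup\{\infty\}$ and
\begin{equation}
v_j(w)=\binom wj\frac{d^j}{(d+1)^w}\quad(w=0,1,2,\ldots),\qquad v_j(\infty)=0 .
\label{eq:v}
\end{equation}
For finite $w$, this is the probability of $j$ successes in $w$ independent
trials with success probability $d/(d+1)$. The linear combinations of
$v_0,\ldots,v_k$ are exactly the functions $(d+1)^{-w}p(w)$ with
$\deg p\le k$, extended by their limit $0$ at $\infty$.

\begin{lemma}
\label{lem:dual}
The exponent $r=r_d(g)$ is finite and has the following properties.
\begin{itemize}
\item[(i)] Some $\Lambda=\sum_{j\le r}\lambda_jv_j$ with $\Lambda(0)=1$ has
minimum $\ell\le0$ and maximum $u\in[0,1)$ on $\mathcal X$ such that
\[
\Delta:=[a+(1-a)\ell]-[b+(1-b)u]>0 .
\]
\item[(ii)] There are finitely supported probability distributions $\xi,\eta$
on $\mathcal X$ such that
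\begin{equation}
a\,v_j(0)+(1-a)\sum_w\xi_wv_j(w)=b\,v_j(0)+(1-b)\sum_w\eta_wv_j(w)
\qquad(0\le j<r).
\label{eq:match}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The polynomial $p_k(w)=\prod_{i=1}^k(1-w/i)$ vanishes at $1,\ldots,k$ and has
$|p_k(w)|=\binom{w-1}k\le2^w$ for $w>k$. Hence
$\gamma_k(d)\le2(2/3)^{k+1}$, and $r$ is finite.

For any $\ell\le0$ and any $u$,
\begin{equation}
[a+(1-a)\ell]-[b+(1-b)u]=(1-b)(1-\ell)\Bigl(g-\frac{u-\ell}{1-\ell}\Bigr).
\label{eq:gap}
\end{equation}
Since $g>\gamma_r(d)$, some admissible $\Lambda$ makes this positive.
Positivity also forces $(1-b)u<a-b$, so $u<1$. This proves (i).

If $r=0$, any $\xi,\eta$ satisfy (ii). Otherwise put
$v=(v_0,\ldots,v_{r-1})$, and let $\mathcal K\subset\mathbb R^r$ be the convex
hull of the compact set $v(\mathcal X)$. Claim (ii) says that $(a-b)v(0)$ lies
in the compact convex set $(1-b)\mathcal K-(1-a)\mathcal K$. If it did not,
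strict separation would give $\Lambda=\sum_{j<r}\lambda_jv_j$ with
\[
(a-b)\Lambda(0)>(1-b)\max_{\mathcal X}\Lambda-(1-a)\min_{\mathcal X}\Lambda\ge0 .
\]
Rescale so that $\Lambda(0)=1$. Equation~\eqref{eq:gap} then gives
$g>\gamma_{r-1}(d)$, contrary to the minimality of $r$.
\end{proof}

\section{Score estimates and the upper bound}

The test measures every qudit in an independent Haar-random basis and records
the observed projectors. This is a rank-one product POVM $E$ in which each
$\nu_i$ is the uniform measure $\mu$. We need only two properties of $\mu$,
stated for single-site outcomes $s,s'$:
\begin{equation}
\int\Tr(AP_s)P_s\,\dd\mu=\frac{A+\Tr(A)\id}{d(d+1)},\qquad
\iint(\Tr P_sP_{s'})^3\,\dd\mu\,\dd\mu\le\frac1{d^2}.
\label{eq:design}
\end{equation}
The first is the 2-design identity. The second integral equals
$6/[d(d+1)(d+2)]$, so the inequality amounts to $(d-1)(d-2)\ge0$. A complete
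set of mutually unbiased bases, such as the three Pauli bases, works equally
well. It is a 2-design~\cite{KR}, and its second integral is
$(1+d^{-1})/[d(d+1)]=d^{-2}$.

\subsection{The mean from reduced states}

Let $L=\lfloor\epsilon n\rfloor$, and let $m_n\le(ed^2/\epsilon)^{\epsilon n}$
count the Weyl operators with $|W|\le L$. Fix $\epsilon=\epsilon(d)>0$ so small
that $m_n\le e^{n/200}$. Let $V$ be the matrix with columns $Wz/\sqrt D$ for
$|W|\le L$.

\begin{lemma}
\label{lem:gram}
The norm $\|V^\dagger V-\id\|$ is negligible.
\end{lemma}

\begin{proof}
The entry $z^\dagger W^\dagger W'z/D$ has mean $\mathbf 1_{W=W'}$ and variance
$1/D$. Thus $\E\|V^\dagger V-\id\|_{\mathrm F}^2=m_n^2/D$.
\end{proof}

The mean of $f_j$ under $q_E^\rho$ is $\Tr(\rho B_j)$, where
$B_j=D\int f_j(s)P_s\,\dd\mu^{\otimes n}$.

\begin{lemma}
\label{lem:mean}
For fixed $j$, the norm $\bigl\|B_j-\sum_{|W|\le L}v_j(|W|)Z_W\bigr\|$ is
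negligible.
\end{lemma}

\begin{proof}
For $S\subseteq[n]$, Eq.~\eqref{eq:twirl} gives
\[
T_S:=\sum_{\supp W\subseteq S}Z_W=d^{|S|-n}\,\id_S\otimes\Tr_S(zz^\dagger).
\]
The partial trace is $GG^\dagger$, where $G$ is $z$ reshaped as a
$d^{n-|S|}\times d^{|S|}$ matrix. By (G1),
\begin{equation}
\E T_S=d^{2|S|-n}\id,\qquad \E\|T_S-\E T_S\|\le C\bigl(1+d^{|S|-n/2}\bigr).
\label{eq:wishart}
\end{equation}

We first express $B_j$ through the $T_S$. We have
$\sum_jx^jH_j(s)=\bigotimes_i[(1-x)P_{s_i}+x\id]$. On one site,
Eq.~\eqref{eq:design} gives
\[
d^2\!\int\Tr\bigl(A[(1-x)P_s+x\id]\bigr)P_s\,\dd\mu
=(1-\theta)A+\theta\,d\Tr(A)\id,\qquad\theta=\frac{1+dx}{d+1}.
\]
Apply the $n$th tensor power of this map to $zz^\dagger/D$ and extract the
coefficient of $x^j$. Subtracting $R_j$ in Eq.~\eqref{eq:score} subtracts the
expectation over $z$, so
\[
B_j=\sum_S\pi_j(S)\,(T_S-\E T_S),\qquad
\pi_j(S)=[x^j]\,\theta^{|S|}(1-\theta)^{n-|S|}.
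\]
Here $\pi_0$ is the law of a set containing each site independently with
probability $1/(d+1)$. Since
$\theta^{|S|}(1-\theta)^{n-|S|}=\pi_0(S)(1+dx)^{|S|}(1-x)^{n-|S|}$, we have
$|\pi_j(S)|\le(dn)^j\pi_0(S)$. Moreover,
$\sum_{S\supseteq\supp W}\pi_j(S)=[x^j]\,\theta^{|W|}=v_j(|W|)$.

Split $T_S=T_S'+T_S''$ into its terms with $|W|\le L$ and with $|W|>L$. The
operator to be bounded is $B_j-\sum_S\pi_j(S)T'_S$, which equals
\begin{equation}
\sum_{|S|>2n/5}\pi_j(S)\,(T_S-\E T_S-T_S')
-\sum_{|S|\le2n/5}\pi_j(S)\,\E T_S
+\sum_{|S|\le2n/5}\pi_j(S)\,T_S''.
\label{eq:three}
\end{equation}
For the first two sums, use Eq.~\eqref{eq:wishart}, the bound
$\E\|T'_S\|\le\E\Tr T_S'\le m_n$, and $d^{2|S|-n}\le d^{|S|-n/2}$ for
$|S|\le n/2$. Their expected norms total at most $C(dn)^j$ times
\[
\sum_S\pi_0(S)\,d^{|S|-n/2}+m_n\,\pi_0\{|S|>2n/5\}
\le\Bigl(\frac{2\sqrt d}{d+1}\Bigr)^n+e^{n/200}e^{-2n/225},
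\]
by the binomial theorem and Hoeffding's inequality. Both terms decay
exponentially.

For the third sum, compare sets of size $k\le2n/5$ with sets of size
$h=\lfloor n/2\rfloor$. Since $Z_W\succeq0$ and
$\binom kw\le(k/h)^w\binom hw\le0.9^w\binom hw$,
\[
0\preceq\avg_{|S|=k}T_S''
=\sum_{|W|>L}\frac{\binom k{|W|}}{\binom n{|W|}}\,Z_W
\preceq0.9^L\avg_{|S|=h}T_S .
\]
The last average has expected norm $O(1)$ by Eq.~\eqref{eq:wishart}. As
$\pi_j(S)$ depends only on $|S|$, the third sum in Eq.~\eqref{eq:three} has
expected norm $O(n^j\,0.9^L)$.
\end{proof}

\subsection{The second moment from purity}

\begin{lemma}
\label{lem:second}
For fixed $j$, the quantity
$\sup_\rho\bigl|\int(f_j^2-2f_j-R_j)\,\dd q_E^\rho\bigr|$ is negligible. The
supremum runs over all states.
\end{lemma}

\begin{proof}
For every $K\subseteq[n]$, the reduced state $\rho_K$ satisfies
$d^{-|K|}\sum_{\supp W\subseteq K}|\Tr\rho W|^2=\Tr\rho_K^2\le1$. Average this
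over a random $K$ that omits each site independently with probability
$1/(2d+1)$. The result is
\begin{equation}
\sum_W\beta(W)\,|\Tr\rho W|^2\le1,\qquad
\beta(W)=\prod_i\beta(W_i),\qquad
\beta(W_i)=\begin{cases}3/(2d+1),&W_i=\id,\\ 2/(2d+1),&W_i\ne\id.\end{cases}
\label{eq:purity}
\end{equation}

Take one term $X(s)$ as in Eq.~\eqref{eq:term}. The Weyl expansion
$D\Tr(\rho P_s)=\sum_W\Tr(\rho W)\Tr(W^\dagger P_s)$ gives
\[
\int\omega(X(s))\,\dd q_E^\rho
=\sum_W\Tr(\rho W)\,\omega\Bigl(\bigotimes_i\widehat X_i(W_i)\Bigr),\qquad
\widehat X_i(W_i)=\int\Tr(W_i^\dagger P_{s_i})X_i(s_i)\,\dd\mu .
\]
Cauchy--Schwarz with Eq.~\eqref{eq:purity} removes $\rho$. Then
Eq.~\eqref{eq:noise} yields
\begin{equation}
\E\sup_\rho\Bigl|\int\omega(X(s))\,\dd q_E^\rho\Bigr|^2
\le4\prod_{i=1}^n\sum_{W_i}
\frac{\|\widehat X_i(W_i)\|_{\mathrm F}^2}{\beta(W_i)} .
\label{eq:product}
\end{equation}
Every factor is bounded in terms of $d$. At a regular site, Weyl orthogonality
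and Eq.~\eqref{eq:design} give
\[
\|\widehat X_i(\id)\|_{\mathrm F}^2
=\iint(\Tr P_sP_{s'})^2\,\dd\mu\,\dd\mu=\frac2{d(d+1)},\qquad
\sum_{W_i}\|\widehat X_i(W_i)\|_{\mathrm F}^2
=d\iint(\Tr P_sP_{s'})^3\,\dd\mu\,\dd\mu\le\frac1d .
\]
Its factor in Eq.~\eqref{eq:product} is therefore at most
\[
\frac{2d+1}{d(d+1)}\Bigl(\frac23+\frac{d-1}2\Bigr)=1-\frac{d-1}{6d(d+1)}<1 .
\]
At least $n-2j$ sites are regular, so the product is exponentially small,
uniformly in $J,J'$. Summing over the terms of Eq.~\eqref{eq:square} proves
the lemma.
\end{proof}

\subsection{A nonadaptive test}

\begin{proposition}
\label{prop:upper}
On a set of targets of Haar measure $1-e^{-\Omega(n)}$, we have
$\Nmax\le Cn^r\log(1/\delta)$ for all $0<\delta<1/2$.
\end{proposition}

\begin{proof}
Let $z$ be good for Lemmas~\ref{lem:gram}--\ref{lem:second} with $j\le r$.
Take $\Lambda,\ell,u,\Delta$ from Lemma~\ref{lem:dual}(i), and use the score
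$f=\sum_{j\le r}\lambda_jf_j$. All error terms below are uniform in $z$ and
$\rho$.

The numbers $x_W=\Tr(\rho Z_W)$ are nonnegative, with
$x_{\id}=F(\rho)+o(1)$ and
$\sum_{|W|\le L}x_W=\Tr(\rho VV^\dagger)\le1+o(1)$. By Lemma~\ref{lem:mean},
the mean of $f$ is $\sum_{|W|\le L}\Lambda(|W|)x_W+o(1)$. Since
$\ell\le0\le u$,
\[
F(\rho)+[1-F(\rho)]\ell-o(1)\le\int f\,\dd q_E^\rho
\le F(\rho)+[1-F(\rho)]u+o(1).
\]
Both bounds increase with $F(\rho)$. Hence there is a fixed threshold that
lies at least $\Delta/4$ below the mean whenever $F(\rho)\ge a$, and at least
$\Delta/4$ above it whenever $F(\rho)\le b$.

Since $0\le v_j\le1$, Lemma~\ref{lem:mean} also bounds the mean of $f_j$ by
$1+o(1)$. Lemma~\ref{lem:second} then gives
$\int f_j^2\,\dd q_E^\rho\le R_j+3$, so $\int f^2\,\dd q_E^\rho\le Cn^r$.

Average $f$ over a block of $\lceil128Cn^r/\Delta^2\rceil$ copies and compare
the result with the threshold. By Chebyshev's inequality, the block errs with
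probability at most $1/8$. Take the majority of $k$ independent blocks, where
$k$ is the least odd integer above $4\log(1/\delta)$. By Hoeffding's
inequality, the majority errs with probability at most $e^{-9k/32}\le\delta$.
\end{proof}

\section{Hard states and their local distinguishability}

\subsection{The second moment for all product measurements}

\begin{lemma}
\label{lem:uniform}
For fixed $j$, the quantity $\sup_M\bigl|\int(f_j^2-2f_j-R_j)\,\dd\nu\bigr|$
is negligible. The supremum runs over all rank-one product POVMs $M$, each
with its own $\nu$ and $f_j$.
\end{lemma}

\begin{proof}
Fix a finite $1/4$-net $\mathcal N$ in the Frobenius unit sphere of the
Hermitian operators on $\mathbb C^d\otimes\mathbb C^d$. Its size depends only
on $d$. Let $Y$ be the maximum of $|\omega(A_1\otimes\cdots\otimes A_n)|$ over
$A_1,\ldots,A_n\in\mathcal N$. Bound $Y^n$ by the sum of the $|\mathcal N|^n$
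corresponding $n$th powers. Then (G3) with $k=n$ and Eq.~\eqref{eq:noise} give
$\E Y\le2|\mathcal N|n^2$.

Every linear functional $\phi$ on these Hermitian operators has
$\|\phi\|\le\max_{\mathcal N}|\phi|+\|\phi\|/4$, that is,
$\|\phi\|\le\frac43\max_{\mathcal N}|\phi|$. Apply this at one site after
another. For a term $X(s)$ as in Eq.~\eqref{eq:term}, with
$\bar X_i=\int X_i\,\dd\nu_i$, we obtain
\[
\Bigl|\int\omega(X(s))\,\dd\nu\Bigr|
=\Bigl|\omega\Bigl(\bigotimes_i\bar X_i\Bigr)\Bigr|
\le(4/3)^n\,Y\prod_i\|\bar X_i\|_{\mathrm F}.
\]
Every factor is at most $d$. At a regular site,
\[
\|\bar X_i\|_{\mathrm F}^2=\iint(\Tr P_sP_{s'})^2\,\dd\nu_i\,\dd\nu_i
\le\iint\Tr P_sP_{s'}\,\dd\nu_i\,\dd\nu_i=\frac1d .
\]
By Eq.~\eqref{eq:square}, the supremum in the lemma is at most
$n^{2j}d^{3j}[4/(3\sqrt d)]^nY$. This is negligible because $4/3<\sqrt2$.
\end{proof}

\subsection{The hard pair}

As in Ref.~\cite{CB}, let $\tau_w$ be the average of $WPW^\dagger$ over
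$|W|=w$, so that $\tau_0=P$, and let $\tau_\infty=\id/D$. With $\xi,\eta$ from
Lemma~\ref{lem:dual}(ii) and $b'=b-n^{-r-1}>0$, define the states
\begin{equation}
\rho_H=aP+(1-a)\sum_w\xi_w\tau_w,\qquad
\rho_L=b'P+(1-b')\sum_w\eta_w\tau_w .
\label{eq:pair}
\end{equation}
Let $m\in\mathcal X$ be the largest index for which $\tau_m$ has positive
weight in one of these mixtures. Call that mixture $\rho_2$ and the other
$\rho_1$, breaking a tie arbitrarily. The weight of $\tau_m$ in $\rho_2$ is
bounded below independently of $n$.

\begin{proposition}
\label{prop:hard}
On a set of targets of Haar measure $1-e^{-\Omega(n)}$, we have
$F(\rho_H)\ge a$, $F(\rho_L)\le b$, and
$\KL(q_M^{\rho_1}\|q_M^{\rho_2})\le Cn^{-r}$ for every product POVM $M$.
\end{proposition}

\begin{proof}
Fix $k\ge r$ that bounds all finite points in the supports of $\xi$ and
$\eta$. Let $z$ be good for Lemma~\ref{lem:gram} and for
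Lemma~\ref{lem:uniform} with $j\le k$. The Gram estimate makes $F(\tau_w)$
exponentially small for $1\le w\le k$, and $F(\tau_\infty)=1/D$. Thus
$F(\rho_L)\le b'+O(e^{-cn})\le b$, while $F(\rho_H)\ge a$ is immediate.

Every single-qudit POVM is a coarse-graining of a rank-one POVM, obtained by
measurably diagonalizing its density with respect to its trace measure. By
data processing we may therefore assume that $M$ has rank one. Write
$\|\cdot\|_2$ for the norm of $L^2(\nu)$, and put
\[
y_j(s)=\frac{D\Tr[PH_j(s)]}{R_j}=\frac{R_j+f_j(s)}{tR_j}\ge0 .
\]
Then $\int y_j\,\dd\nu=1$ and $\int f_j\,\dd\nu=(t-1)R_j$.
Lemma~\ref{lem:uniform} gives $\|f_j\|_2^2=(2t-1)R_j+o(1)$. Hence, uniformly
in $M$,
\begin{equation}
\|y_j-1\|_2^2=\frac{\operatorname{Var}_\nu f_j}{t^2R_j^2}=O(n^{-j})
\qquad(0\le j\le k).
\label{eq:variance}
\end{equation}

Next we compute the outcome densities. On one site, Eq.~\eqref{eq:twirl} gives
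\[
\avg_{W\ne\id}W^\dagger P_sW
=\frac1{d+1}\,P_s+\frac d{d+1}\cdot\frac{\id-P_s}{d-1}.
\]
So the average of $W^\dagger P_sW$ over $|W|=w$ is the expectation of
$Q_s(J)/(d-1)^{|J|}$, where $J$ keeps each site of a uniform $w$-set with
probability $d/(d+1)$. This $J$ has size $j$ with probability $v_j(w)$ and is
uniform given its size. Therefore the density of $q_M^{\tau_w}$ with respect
to $\nu$ is
\begin{equation}
\sum_{j\le w}v_j(w)\,y_j=1+\sum_{j\le k}v_j(w)\,(y_j-1)\qquad(0\le w\le k).
\label{eq:density}
\end{equation}
The right-hand side is also the correct density for $w=\infty$.

Let $\varphi_i$ be the density of $q_M^{\rho_i}$, and put
$\varphi=\varphi_1-\varphi_2$. By Eq.~\eqref{eq:density}, $\varphi$ is a
combination of the functions $y_j-1$, $j\le k$, with bounded coefficients. By
Eq.~\eqref{eq:match}, the coefficients with $j<r$ are $O(b-b')=O(n^{-r-1})$.
Equation~\eqref{eq:variance} now gives $\|\varphi\|_2=O(n^{-r/2})$.

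It remains to bound the right-hand side of the $\chi^2$ inequality
$\KL(q_M^{\rho_1}\|q_M^{\rho_2})\le\int\varphi^2/\varphi_2\,\dd\nu$, in which
$0/0=0$. If $m=\infty$, then $\varphi_2\ge c$ and we are done.

Suppose $m<\infty$. Then $m\ge r$. Otherwise Eq.~\eqref{eq:match} would
extend by linearity to $(d+1)^{-w}p_m(w)$, with $p_m$ as in the proof of
Lemma~\ref{lem:dual}, and would give $a=b$. All of $v_0(m),\ldots,v_m(m)$ are
positive, so Eq.~\eqref{eq:density} gives $\varphi_2\ge c\sum_{j\le m}y_j$,
whereas $\varphi_1\le\sum_{j\le m}y_j$. Thus $y_r\le C\varphi_2$ and
$|\varphi|\le C\varphi_2$. Since $1\le y_r+|y_r-1|$,
\[
\frac{\varphi^2}{\varphi_2}
\le\frac{\varphi^2y_r}{\varphi_2}+\frac{\varphi^2|y_r-1|}{\varphi_2}
\le C\varphi^2+C|\varphi|\,|y_r-1| .
\]
By Cauchy--Schwarz and Eq.~\eqref{eq:variance}, the integral is $O(n^{-r})$.
\end{proof}

\section{Random stopping and the matching bounds}

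The last ingredient is Wald's lower bound for sequential tests~\cite{Wald}.

\begin{lemma}
\label{lem:wald}
Suppose that one of $\rho_1,\rho_2$ has fidelity at least $a$ and the other
has fidelity at most $b$, and that
$\KL(q_M^{\rho_1}\|q_M^{\rho_2})\le\kappa$ for some $\kappa>0$ and all product
POVMs $M$. Then every valid protocol satisfies
\[
\kappa\,\E[N\mid\rho_1]\ge(1-2\delta)\log\frac{1-\delta}\delta .
\]
\end{lemma}

\begin{proof}
Let $\Prob_i^k$ be the joint law, on input $\rho_i$, of the seed and the first
$k$ outcomes, with blanks entered after stopping. The seed has the same law on
both inputs. Given the history, the protocol either has stopped or applies the
same product POVM on both inputs. The chain rule therefore gives
\[
\KL(\Prob_1^k\|\Prob_2^k)
\le\KL(\Prob_1^{k-1}\|\Prob_2^{k-1})+\kappa\,\Prob(N\ge k\mid\rho_1).
\]
This holds on arbitrary measurable spaces, as one sees by applying the
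Donsker--Varadhan formula~\cite{PW} first to the last outcome and then to the
history. Summing over $k$ gives
$\KL(\Prob_1^k\|\Prob_2^k)\le\kappa\,\E[N\mid\rho_1]$.

Let $A_k$ be the event that the protocol stops within $k$ copies with the
answer that is correct for $\rho_1$. Validity gives $\Prob_2^k(A_k)\le\delta$
and $\lim_k\Prob_1^k(A_k)\ge1-\delta$. Apply data processing to the indicator
of $A_k$ and let $k\to\infty$. This bounds $\kappa\,\E[N\mid\rho_1]$ from
below by the divergence of $\mathrm{Bernoulli}(1-\delta)$ from
$\mathrm{Bernoulli}(\delta)$, which is the stated expression.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal G_n$ be the intersection of the target sets in
Propositions~\ref{prop:upper} and~\ref{prop:hard}. It has Haar measure
$1-e^{-\Omega(n)}$ and does not depend on $\delta$. By these propositions and
Lemma~\ref{lem:wald}, there are $c,C,n_0$, depending only on $d,a,b$, such
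that
\[
c\,n^r(1-2\delta)\log\frac{1-\delta}\delta
\le\Nexp\le\Nmax\le Cn^r\log\frac1\delta
\]
for all $n\ge n_0$, $\psi\in\mathcal G_n$, and $0<\delta<1/2$. The ratio of
$(1-2\delta)\log[(1-\delta)/\delta]$ to $\log(1/\delta)$ is positive and
continuous on $(0,\delta_\star]$ and tends to one as $\delta\to0$. It is
therefore bounded below there by a positive constant, which proves the
theorem.
\end{proof}

\end{document}
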